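\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator*{\argmin}{arg\,min}
\title{Covariate Selection for Causal Inference\\ Needs a Propensity Model Only in the Target Covariates}
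\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Jia (2021) proved oracle properties for propensity score adapted covariate selection under three hypotheses: a fixed number of covariates, a $\sqrt n$-consistent estimator of the propensity score, and ``linear association'' between the target covariates and the outcome. We give a minimum distance procedure that needs none of them. It keeps the confounders and outcome predictors and discards all other covariates whenever $\log p=o(n)$. The instruments may all be active and may affect treatment through an arbitrary measurable function, so the propensity score need not be estimable. We only model it as a function of the target covariates, with the instruments held fixed, and we prove that uniformly consistent selection is possible if and only if this model is a uniform Glivenko--Cantelli class. For $s$ target covariates and signal strength $\delta$, the dimension-dependent part of the sample size is of order $s\log p/\delta^2$, which is optimal at fixed overlap. Under smoothness and moment conditions, the refitted estimators are asymptotically normal with the efficient variance for the target covariates.
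\end{abstract}

\section{Introduction}
\noindent An observational estimate of the average treatment effect (ATE) has to adjust for every confounder (Rosenbaum and Rubin, 1983)\cite{RR}. Two further kinds of covariates matter for its variance:
\begin{itemize}
\item Instrumental variables act on the outcome only through treatment. Knowing that they can be left out lowers the efficiency bound (Hahn, 2004)\cite{Hahn04}.
\item Outcome predictors do not affect treatment, but adjusting for them makes weighting estimators more precise (Brookhart et al., 2006)\cite{Brookhart}.
\end{itemize}
The usual target of covariate selection therefore consists of the confounders and the outcome predictors. Finding it is delicate, because within a treatment group the instruments are associated with the outcome too.

Shortreed and Ertefaie (2017)\cite{OAL} select this set with the outcome-adaptive lasso, whose weights come from a linear outcome model. Bald\'e (2023)\cite{Balde} treats a generalization in diverging dimension, and Cho and Yang (2023)\cite{Cho} point out that selection based on a linear outcome model can lose a nonlinear confounder. The propensity score adapted covariate selection (PACS) of Zhou and Jia (2021)\cite{ZJ} allows a misspecified outcome model. Their theorem assumes fixed $p$, a $\sqrt n$-consistent parametric propensity score, and nonzero linear projection coefficients for all target covariates. They ask for oracle procedures under weaker association conditions and for diverging $p$. The strongest related guarantee that we know is for the causal ball screening of Tang et al. (2023)\cite{Tang}, which allows exponentially many covariates. It assumes a marginal signal for each target covariate and a logistic model for treatment given the target set. It also assumes that few covariates are associated with the outcome within the treatment groups, which limits the number of instruments. High-dimensional regression with missing outcomes (Chakrabortty et al., 2019)\cite{Chak} relies on estimated nuisance functions, and the guarantee for the general-purpose selector of Azadkia and Chatterjee (2021)\cite{AC} relies on smoothness of the conditional outcome law.

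In this paper we introduce minimum distance covariate selection (MDCS) and answer both questions of Zhou and Jia. MDCS has the three oracle properties of PACS when $\log p=o(n)$, with no outcome model, no linear or marginal association condition, and no restriction on the number of instruments or the form of their effect (Theorems 1 and 2). A variant allows instruments that are correlated with the confounders (Theorem 3). Lower bounds show that the growth condition on $p$ cannot be relaxed and that our condition on the propensity model is necessary (Theorem 4 and Corollary 1).

Several ingredients are borrowed. Minimum distance estimation over a class of tests follows Yatracos (1985)\cite{Yat}, and small circuits serve as tests in Dwork et al. (2021)\cite{Dwork}. Intersecting all accepted sets is the device of Peters et al. (2016)\cite{ICP}. The link between Gibbs sampling and intersections of $\sigma$-fields is studied by Berti et al. (2008)\cite{BPR}. Our refitting step follows Hirano et al. (2003)\cite{HIR}. Some regularity is known to be needed for conditional independence testing (Shah and Peters, 2020)\cite{SP}, and continuity conditions are known to suffice (Neykov et al., 2021; Boeken et al., 2026)\cite{NBW,Boeken}. The main new step here is Lemma 2. It separates two competing explanations of the data by a test of low complexity, although each explanation is completely irregular in its own instruments.

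Section 2 describes the model and recalls PACS. Section 3 defines MDCS and states its oracle properties. Section 4 gives the lower bounds, and Section 5 discusses what remains open. Proofs are in the Appendix.

\section{Variable Selection for Causal Inference}
\subsection{Causal Inference}
\noindent We observe $n$ independent copies of $(Y,D,\X)$, where $D\in\{0,1\}$ is the treatment, $\X\in\mathbb R^p$, and $Y=DY^1+(1-D)Y^0$ for real potential outcomes $Y^1,Y^0$. Write $\mathrm{ATE}=\E[Y^1-Y^0]$, and let $e(\X)=P(D=1\mid\X)$ be the propensity score.

\begin{assumption}[Unconfoundedness]
$Y^t\perp D\mid\X$ for $t=0,1$.
\end{assumption}

The covariates outside $\cS\subseteq\{1,\dots,p\}$ are instrumental or spurious if
\begin{equation}\label{excl}
(Y^t,\X_\cS)\perp\X_{\cS^c},\qquad t=0,1.
\end{equation}
The full set satisfies \eqref{excl}. If $\cS$ and $\cS'$ both do, then $(Y^t,\X_{\cS\cap\cS'})$, $\X_{\cS\setminus\cS'}$ and $\X_{\cS^c}$ are mutually independent, so $\cS\cap\cS'$ does as well. Hence there is a smallest such set. We denote it by $\cA$, call it the \emph{target set}, and write $\Z=\X_{\cA^c}$.

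\begin{remark}
In the causal graph of Zhou and Jia, the set of confounders and outcome predictors satisfies \eqref{excl}. Their numbered assumptions state $Y^t\perp\Z$ and $\X_\cA\perp\Z$ separately. We use the joint form given by their graph and their Remark 1, since the separate statements do not make $\cA$ a valid adjustment set. For example, let $X_1,X_2$ be independent uniform signs and let $Y^1\in\{\pm1\}$ have conditional mean $X_1(1+X_2)/2$. Then $X_2$ is independent of $X_1$ and of $Y^1$, yet adjusting for $X_1$ alone is biased when $e=\expit(X_1+X_2)$.
\end{remark}

A \emph{propensity model} is a sequence $\cH=(\cH_q)_{q\ge0}$ of classes of measurable functions $\mathbb R^q\to[0,1]$ which contains the constants and is closed under fixing some of the arguments. With independent uniform signs $\sigma_i$, put
\[
r_n(\cH_q)=\sup_{x_1,\dots,x_n}\E\sup_{H\in\cH_q}\frac1n\sum_{i=1}^n\sigma_iH(x_i).
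\]
We call $\cH$ \emph{Glivenko--Cantelli} if $r_n(\cH_q)\to0$ for each $q$. As usual, suprema of empirical processes are assumed measurable, and error probabilities are read as outer probabilities where necessary.

\begin{assumption}
For a measurable version of $e$ and every value $z$ of $\Z$, the function $x\mapsto e(x,z)$ of the target covariates belongs to $\cH_{|\cA|}$.
\end{assumption}

\begin{remark}
The basic example is the \emph{monotone index model}, consisting of all functions $x\mapsto\Psi(\alpha^\top x)$ with $\Psi:\mathbb R\to[0,1]$ monotone. Its members are mixtures of indicators of half-spaces, so $r_n(\cH_q)\le C\sqrt{q/n}$. Assumption 2 then covers the logistic and probit models, and more generally
\[
e(x,z)=\Psi_z\bigl(\alpha(z)^\top x\bigr),
\]
where the link and the coefficients are arbitrary measurable functions of all the instruments. Monotone functions of polynomials of bounded degree also form a Glivenko--Cantelli model. So do all functions of $(\arctan x_j)_j$ with a given modulus of continuity.
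\end{remark}

\subsection{Variable Selection}
\noindent PACS runs an adaptive lasso of $Y$ on $\X$ in each treatment group, with weights $1/\hat e$ and $1/(1-\hat e)$. The linear association condition for arm $t$ says that every entry of
\[
\beta^{t*}=\Cov(\X_\cA,\X_\cA)^{-1}\Cov(\X_\cA,Y^t)
\]
is nonzero. Theorem 1 of Zhou and Jia (2021)\cite{ZJ} states that, under this condition, for fixed $p$ and $\sqrt n$-consistent $\hat e$, the lasso asymptotically keeps $\cA$, drops $\cA^c$, and estimates $\beta^{t*}$ with a normal limit.

Under Assumption 2 these weights are unavailable, since an arbitrary function of $z$ cannot be estimated uniformly. We ask instead, for each small set $\cS$, whether \emph{some} law in which $\cS^c$ is instrumental reproduces the data. The comparison must use few enough tests to be accurate, and enough tests to reject every $\cS$ that omits a target covariate.

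\section{The Minimum Distance Covariate Selection}
\noindent Let $1\le s\le p$ be an upper bound on $|\cA|$. Let $\cM(\cS)$ be the set of laws of $(Y^0,Y^1,D,\X)$ that satisfy Assumption 1, \eqref{excl}, and Assumption 2 with $\cS$ in place of $\cA$. A \emph{sign product} is a function $v\mapsto\prod_{j\in I}\sgn(v_j-c_j)$, where $I$ is any set of coordinates and $\sgn0=-1$. Sign products span the indicators of upper orthants, so their integrals determine a finite signed measure.

\subsection{Step 1: Test the Candidate Sets}
\noindent For $J\subseteq\{1,\dots,p\}$, let $\cG_J$ consist of the following functions of $(y,d,x)$:
\begin{itemize}
\item $H(x_I)$, where $I\subseteq J$, $|I|\le s$ and $H\in\cH_{|I|}$;
\item the treatment $d$, the indicators of boxes (products of closed intervals) in $x_J$, and $(1+f)/2$ for sign products $f$ of $(y,x_J)$.
\end{itemize}
Take $J$ with $|J|\le2s$ and a Boolean circuit with at most $m$ inputs and at most $m$ binary gates. Feed it independent Bernoulli bits whose parameters are functions in $\cG_J$. The probability that it outputs $1$ is a function of $(y,d,x)$. Let $\cF_m$ be the class of all such functions, and put
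\[
\|P-Q\|_m=\sup_{\psi\in\cF_m}|\E_P\psi-\E_Q\psi|.
\]
Let $\mathbb P_n$ be the empirical law and $\lambda>0$ a tuning parameter. Set $m=\lceil\lambda^{-C_0}\rceil$, where $C_0$ is the absolute constant of Lemma 2. We \emph{accept} $\cS$ if $|\cS|\le s$ and $\|\mathbb P_n-Q\|_m\le\lambda$ for some $Q\in\cM(\cS)$. The selected set $\hA$ is the intersection of the accepted sets, and is empty if none is accepted.

\subsection{Step 2: Weighted Least-Squares Regression}
\noindent Let $q=|\hA|$ and $\kappa=1/(8q+8)$. Divide $\mathbb R^q$ into cubes of side $n^{-\kappa}$. In each cube, regress $D$ by least squares on the polynomials in $\X_{\hA}$ of degree at most $1/\kappa$. Truncate the fitted values to $[a_n,1-a_n]$, with $a_n=n^{-\kappa}/2$, to obtain $\hat\pi_{1i}$, and put $\hat\pi_{0i}=1-\hat\pi_{1i}$. Define
\[
\hat\theta^t=\argmin_\theta\sum_{i:D_i=t}\frac{\{Y_i-(1,\X_{\hA,i}^\top)\theta\}^2}{\hat\pi_{ti}},\qquad
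\widehat{\mathrm{ATE}}=\frac{\sum_{D_i=1}Y_i/\hat\pi_{1i}}{\sum_{D_i=1}1/\hat\pi_{1i}}-\frac{\sum_{D_i=0}Y_i/\hat\pi_{0i}}{\sum_{D_i=0}1/\hat\pi_{0i}}.
\]
Coefficients outside $\hA$ are set to zero.

\subsection{Oracle Properties of MDCS}
\noindent Two numbers $\delta,\eta\in(0,1]$ measure the difficulty of the problem.

\begin{condition}[Signal strength $\delta$]
For every $\cK\subsetneq\cA$ there are $t\in\{0,1\}$ and sign products $f,h$ with
\[
\bigl|\Cov\bigl(f(Y^t,\X_\cK),\,h(\X_{\cA\setminus\cK})\bigr)\bigr|\ge\delta.
\]
\end{condition}

\begin{remark}\label{auto}
Every law satisfies Condition 1 for some $\delta>0$. Indeed, if all these covariances vanished for some $\cK$, then $\cK$ would satisfy \eqref{excl}, contrary to the minimality of $\cA$. Also, a set that satisfies \eqref{excl} and linear association in either arm must equal $\cA$, because its coordinates outside $\cA$ have zero coefficients. So our target agrees with that of PACS under linear association. It also includes covariates that act only through squares, interactions or the outcome variance.
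\end{remark}

We say that there is \emph{overlap $\eta$ on a box} $B\subseteq\mathbb R^{\cA}$ if there are measurable $\ell_0,\ell_1\ge0$ with
\[
\ell_1(z)\le e(x,z)\le1-\ell_0(z)\quad\text{for all }x\in B\text{ and all }z,\qquad \E\ell_0(\Z)\ge\eta,\quad\E\ell_1(\Z)\ge\eta.
\]
This is weaker than $\eta\le e\le1-\eta$. For most values of the instruments, treatment may even be deterministic.

\begin{condition}[Overlap $\eta$]
There is overlap $\eta$ on a box $B$ with $P(\X_\cA\notin B)\le\delta/16$.
\end{condition}

Put $\rho_n=\max_{q\le s}r_n(\cH_q)+\sqrt{s\log(2n)/n}$. Our first result holds for all $n$, $p$ and $s$, and needs no moments.

\begin{theorem}
There is an absolute constant $c_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $|\cA|\le s$, and $\rho_n^{c_0}\le\lambda\le1/100$. Then, with probability at least $1-2p^{2s}\exp(-n\lambda^2/2)$:
\begin{itemize}
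\item[1.] $\hA\subseteq\cA$.
\item[2.] $\hA=\cA$, provided Conditions 1 and 2 hold with $\eta^2\delta\ge100\lambda$.
\end{itemize}
\end{theorem}
(Proof in Appendix)

\begin{remark}
Part 1 needs neither signal nor overlap. For the monotone index model, take $\lambda=\eta^2\delta/100$. Then $\hA=\cA$ with probability at least $1-\alpha$ once
\begin{equation}\label{size}
n\ge C\,\frac{s\log p+\log(2/\alpha)}{\eta^4\delta^2}+\Bigl(\frac2{\eta\delta}\Bigr)^{C}s\log(2s),
\end{equation}
where $C$ is absolute. The second term does not involve $p$.
\end{remark}

For the limiting distribution, let $\pi_t(x)=P(D=t\mid\X_\cA=x)$, $\tilde\X=(1,\X_\cA^\top)^\top$, $\Sigma=\E[\tilde\X\tilde\X^\top]$ and $\theta^{t*}=\Sigma^{-1}\E[\tilde\X Y^t]$. The slope part of $\theta^{t*}$ is $\beta^{t*}$. For $F=F(Y^t,\X_\cA)$ with $\bar F=\E[F\mid\X_\cA]$, put
\[
\xi^t(F)=\bar F+\frac{\one\{D=t\}}{\pi_t(\X_\cA)}(F-\bar F).
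\]

\begin{condition}[Regularity]
$\Sigma$ is invertible and $\E|Y^t|^4<\infty$. For every $k$ there is $C_k$, independent of $n$, such that $\E(\|\X_\cA\|+1/\pi_0+1/\pi_1)^k\le C_k$ and the derivatives of $\pi_1$ of order $k$ are bounded by $C_k(1+\|x\|)^{C_k}$.
\end{condition}

\begin{theorem}
Let the law of $(Y^0,Y^1,\X_\cA)$ be fixed, while $p$, the law of $\Z$ and the propensity score may vary with $n$. Suppose that Assumptions 1 and 2 hold for a Glivenko--Cantelli model, and that on each bounded box the overlap is bounded away from zero in $n$. Let $s\ge|\cA|$ be fixed, $\log p=o(n)$, and $\lambda=\rho_n^{c_0}+3\sqrt{s\log(np)/n}$. Then:
\begin{itemize}
\item[1.] $P(j\in\hA\text{ for all }j\in\cA)\to1$.
\item[2.] $P(j\notin\hA\text{ for all }j\in\cA^c)\to1$.
\item[3.] If Condition 3 also holds, then
\begin{align*}
\sqrt n(\hat\theta^t-\theta^{t*})&=\frac1{\sqrt n}\sum_{i=1}^n\Sigma^{-1}\xi_i^t\bigl(\tilde\X(Y^t-\tilde\X^\top\theta^{t*})\bigr)+o_P(1),\\
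\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})&=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{\xi_i^1(Y^1)-\xi_i^0(Y^0)-\mathrm{ATE}\bigr\}+o_P(1).
\end{align*}
The summands have bounded variances, and the limits are normal whenever these variances converge.
\end{itemize}
The same holds if $s\to\infty$ slowly enough that $\lambda\to0$, so no bound on $|\cA|$ has to be known.
\end{theorem}
(Proof in Appendix)

\begin{remark}
Let $e(x,z)=\expit(\alpha^\top x+g_n(z))$, where $g_n$ is any measurable function with $\inf_nP(|g_n(\Z)|\le M)>0$ for some $M$. The overlap hypothesis then holds. Moreover $\pi_1(x)=\E\expit(\alpha^\top x+g_n(\Z))$ has uniformly bounded derivatives of each order, and $\pi_t(x)\ge c\exp(-|\alpha^\top x|)$. So Condition 3 holds for nondegenerate sub-Gaussian $\X_\cA$ and outcomes with four moments. This includes the simulation designs of Zhou and Jia.
\end{remark}

\begin{remark}
The summands in part 3 are the efficient influence functions for the data $(Y,D,\X_\cA)$; see Hahn (1998)\cite{Hahn98} for the ATE. Their variance never exceeds that of PACS. To see this, let $F=\tilde\X(Y^1-\tilde\X^\top\theta^{1*})$. With a maximum likelihood propensity score, the expansion in the appendix of \cite{ZJ} gives an influence function of the form $\Sigma^{-1}\{\bar F+D(F-\bar F)/e+c(\X)(D-e)\}$. The three terms in braces are uncorrelated, so their sum has variance at least $\Var\bar F+\E[\Var(F\mid\X_\cA)/e]$. The variance of $\xi^1(F)$ is this expression with $\pi_1$ in place of $e$, and $\E[1/e\mid\X_\cA]\ge1/\pi_1$.
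\end{remark}

\subsection{Correlated Instruments and Computation}
\noindent The independence in \eqref{excl} can be replaced by regularity of the conditional law of the other covariates. Fix $\Lambda\ge1$. Let $\cM_\Lambda(\cS)$ consist of the laws such that, for $t=0,1$ and each $I\subseteq\cS^c$ with $|I|\le s$,
\begin{equation}\label{dep}
P(D=t,\ \X_I\in dz\mid\X_\cS=x,\ Y^t)=\Lambda\,e_{t,I}(x,z)\,\nu_{t,I}(dz),
\end{equation}
where $\nu_{t,I}$ is a probability measure, $e_{t,I}$ is measurable, and $e_{t,I}(\cdot,z)\in\cH_{|\cS|}$ for every $z$. Again no regularity in $z$ is required. In the next theorem only, $\cA$ denotes a minimal set with $Y^t\perp\X_\cA\mid\X_\cK$ failing for its proper subsets $\cK$, as specified there.

\begin{theorem}
Let $\cH$ be Glivenko--Cantelli and $P\in\cM_\Lambda(\cA)$, with $s\ge|\cA|$ fixed and the law of $(Y^0,Y^1,\X_\cA)$ fixed. Suppose that no $\cK\subsetneq\cA$ has $Y^t\perp\X_\cA\mid\X_\cK$ for both $t$. Suppose also that, on each bounded box of values of $x$, every $e_{t,I}$ has a nonnegative minorant $\ell(z)$ with $\int\ell\,d\nu_{t,I}$ bounded away from zero in $n,t,I$. If $\log p=o(n)$ and Step 1 uses $\cM_\Lambda$, with $\lambda$ as in Theorem 2, then conclusions 1--3 of Theorem 2 hold.
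\end{theorem}
(Proof in Appendix)

\medskip
Step 1 optimizes over an infinite-dimensional model. For Lipschitz models, such as the logistic model above, contingency tables can replace it, in the spirit of the binning in \cite{NBW}. Round $Y$ and each covariate up to the grid $k^{-1}\mathbb Z$ and truncate to $[-k,k]$. For a law $P$ of the rounded data and disjoint sets $\cS,\cS'$, put
\[
\Delta_P(\cS,\cS')=\|P_{\X_\cS,\X_{\cS'}}-P_{\X_\cS}P_{\X_{\cS'}}\|_1+\|P_{Y,D,\X_\cS,\X_{\cS'}}-P_{Y\mid D,\X_\cS}P_{D,\X_\cS,\X_{\cS'}}\|_1.
\]

\begin{proposition}
In Theorem 2 with fixed $s$, suppose that $\E\|\X_\cA\|<\infty$ and that $e(\cdot,z)$ is Lipschitz uniformly in $z$ and $n$. Let $k\to\infty$ through powers of two, with $k^{4s+4}\log(np)=o(n)$. Accept $\cS$ if $|\cS|\le s$ and $\Delta_{\mathbb P_n}(\cS,\cS')\le k^{-1/2}$ for all $\cS'\subseteq\cS^c$ with $|\cS'|\le s$. Then conclusions 1--3 hold, and the selection takes $O(np^{2s})$ operations.
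\end{proposition}
(Proof in Appendix)

\section{Lower Bounds}
\noindent Let $\mathcal R_n(p,s,\eta,\delta)=\inf\sup P(\hA\ne\cA)$. The infimum is over all selectors, and the supremum is over all laws with $|\cA|\le s$ that satisfy Assumptions 1--2 and Conditions 1--2.

\begin{theorem}
Let $\cH$ be any propensity model.
\begin{itemize}
\item[1.] For $1\le s<p$, $\eta\le1/2$ and $\delta\le1$,
\[
\mathcal R_n(p,s,\eta,\delta)\ge1-\frac{n\eta\delta^2+\log2}{\log\binom ps}.
\]
\item[2.] If $\cH$ is not Glivenko--Cantelli, there are fixed $p$ and $\eta,\delta>0$ such that $\mathcal R_n(p,p,\eta,\delta)\ge1/2$ for every $n$.
\end{itemize}
\end{theorem}
(Proof in Appendix)

\medskip
By part 1, the order $s\log p/\delta^2$ in \eqref{size} is optimal for fixed $\eta$ and $s\le\sqrt p$. In particular, for fixed $\eta$ and $\delta$, the sample complexity of the monotone index model is of exact order $s\log p$ in this range. Part 1 also shows that $\log p=o(n)$ is necessary for consistency at every fixed signal strength. Combining part 2 with Theorem 1 at $\lambda=\eta^2\delta/100$ gives a dichotomy.

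\begin{corollary}
For a propensity model $\cH$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cH$ is Glivenko--Cantelli.
\item[(ii)] $\mathcal R_n(p,s,\eta,\delta)\to0$ for all fixed $p,s,\eta,\delta$.
\item[(iii)] $\mathcal R_n(p_n,s,\eta,\delta)\to0$ for all fixed $s,\eta,\delta$ and all $p_n\ge s$ with $\log p_n=o(n)$.
\end{itemize}
\end{corollary}

\section{Discussion}
\noindent Whether covariates can be selected depends on the propensity model only through its behaviour in the target covariates. Either uniformly consistent selection fails in some fixed dimension, or it succeeds with exponentially many unmodelled instruments. Linear association plays no part in this.

The results have limits. They concern a new estimator, which is far more expensive than the lasso. Some cost is to be expected, since the laws in the proof of Theorem 4 include noisy parities, for which no algorithm with running time $p^{o(s)}$ is known. We have not optimized the exponent $c_0$, and we do not claim that the second term of \eqref{size} or the power of $\eta$ is sharp. Finally, as with PACS, the normal approximation is not uniform over outcome laws with vanishing signals.

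\section{Appendix}
\noindent Throughout, $C$ denotes an absolute constant. Theorem 1 rests on two lemmas.

\begin{lemma}
For every law $P$ and $x>0$, we have $\|\mathbb P_n-P\|_m\le Cm^{3/2}\rho_n+x$ with probability at least $1-2p^{2s}\exp(-2nx^2)$.
\end{lemma}
\begin{proof}
It suffices to consider the at most $p^{2s}$ sets $J$ of size $\min(2s,p)$. The class $\cG_J$ is a union of at most $4^s$ classes of Rademacher complexity at most $\rho_n$, and one class with at most $(2n)^{Cs}$ traces on $n$ points. By bounded differences and the sub-Gaussian maximal inequality, its Rademacher complexity is at most $C\rho_n$.

Fix a circuit. Its output probability $\Gamma:[0,1]^m\to[0,1]$ is $1$-Lipschitz in each parameter, hence $\sqrt m$-Lipschitz in Euclidean norm. The vector contraction inequality (Maurer, 2016)\cite{Maurer} states that
\[
\E\sup_g\sum_i\sigma_i\Gamma(g(o_i))\le\sqrt2\,\mathrm{Lip}(\Gamma)\,\E\sup_g\sum_{i,l}\sigma_{il}\,g_l(o_i)
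\]
for any class of vector-valued functions $g$ and any points $o_i$. So the tests given by this circuit and this $J$ have Rademacher complexity at most $Cm^{3/2}\rho_n$. Apply symmetrization and McDiarmid's inequality to each of the two one-sided suprema. Finish with a union bound over $J$ and over the at most $\exp(Cm\log2m)$ circuits. The resulting extra term $C\sqrt{m\log(2m)/n}$ is at most $Cm^{3/2}\rho_n$.
\end{proof}

\begin{lemma}
There is an absolute constant $C_0$ with the following property. Let $P\in\cM(\cA)$ satisfy Conditions 1 and 2, and let $Q\in\cM(\cS)$, where $|\cA|,|\cS|\le s$ and $\cA\not\subseteq\cS$. If $m\ge(2/(\eta\delta))^{C_0}$, then
\[
\|P-Q\|_m\ge\eta^2\delta/44.
\]
\end{lemma}
\begin{proof}
Write $U=\X_{\cA\cap\cS}$, $V=\X_{\cA\setminus\cS}$, $W=\X_{\cS\setminus\cA}$ and $J=\cA\cup\cS$. Write the box of Condition 2 as $B=B_U\times B_V$. Take $t,f,h$ from Condition 1 for $\cK=\cA\cap\cS$. We treat $t=1$; for $t=0$, negate $D$ and the treatment bits below. Put
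\[
h_0=h-\E_Ph,\quad\varepsilon=\|P-Q\|_m,\quad\tau=\delta/48,\quad G=4/\eta^2,\quad L=\lceil4G/\tau\rceil.
\]
The plan is as follows. Among the treated, $P$ allows us to resample $W$ without looking at $Y$, and $Q$ allows us to resample $V$. Alternating the two moves erases the dependence of $V$ on $Y$, and small circuits can simulate this chain.

\medskip\noindent\emph{(a) Simple functions.}
Call a quantity \emph{polynomial} if it is at most $(2/(\eta\delta))^C$. Call a function \emph{simple} if it equals $b(2\psi-1)$, where $b>0$ is polynomial and $\psi$ is a mixture of output probabilities of circuits of polynomial size with inputs from $\cG_J$. Products of two simple functions are simple: run the circuits independently and test whether their outputs agree. Linear combinations with polynomially many terms and polynomial coefficients are simple, by negation and mixing.

Let $g=b(2\psi-1)$ be simple and let $\vartheta:\mathbb R\to[-1,1]$ have a polynomial Lipschitz constant. Run $M$ independent copies of the random circuit for $\psi$ and count the number $j$ of ones. Output a fresh bit with the constant parameter $\{1+\vartheta(b(2j/M-1))\}/2$. The resulting mixture $\psi'$ is a function of $g$, and by the binomial variance formula
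\begin{equation}\label{bern}
\|2\psi'-1-\vartheta\circ g\|_\infty\le\mathrm{Lip}(\vartheta)\,b/\sqrt M.
\end{equation}
Thus $\vartheta\circ g$ can be approximated to any inverse polynomial accuracy with polynomial size.

We use these constructions a bounded number of times, so $C_0$ can be chosen such that all circuits below are admissible in $\cF_m$. If $g$ is simple and $|g|\le b'$ with $b'\in\{1,G\}$, apply \eqref{bern} with $\vartheta(x)$ equal to $x/b'$ truncated to $[-1,1]$ and with accuracy $\tau/(2b')$. This gives
\begin{equation}\label{close}
|\E_Pg-\E_Qg|\le2b'\varepsilon+\tau.
\end{equation}

\medskip\noindent\emph{(b) Two resampling kernels.}
Fix $v_0\in B_V$ and any $w_0$, and let $e'$ be the propensity score of $Q$.
\begin{itemize}
\item The kernel $R$ maps $(u,v)$ to a random $w$. Draw $L$ independent proposals $z$ from the $P$-law of $\X_{\cA^c}$, and accept each with probability $e(u,v,z)$. Return the $W$-coordinates of the first accepted proposal, or $w_0$ if there is none.
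\item The kernel $R'$ maps $(u,w)$ to a random $v\in B_V$. Draw $L$ independent proposals $z'$ from the $Q$-law of $\X_{\cS^c}$, with $V$-coordinates $v(z')$. Accept each with probability $e'(u,w,z')\one\{v(z')\in B_V\}$. Return $v(z')$ for the first accepted proposal, or $v_0$ if there is none.
\end{itemize}
For a function $g(u,v,w)$, the average $Rg$ is a function of $(u,v)$, and $R'g$ is a function of $(u,w)$. Let $\mu_P[\,\cdot\,]=\E_P[D\one_B(U,V)\,\cdot\,]$, and define $\mu_Q$ in the same way. If $|k(y,u)|\le1$, and $|g|\le G$ whenever $(u,v)\in B$, then
\begin{equation}\label{inv}
|\mu_P[k(g-Rg)]|\le\tau/2,\qquad|\mu_Q[k(g-R'g)]|\le\tau/2.
\end{equation}
To prove this, let $\pi(u,v)=\E_Pe(u,v,\Z)$, and let $R_\infty$ be the kernel with infinitely many proposals. Integrating out $(D,\Z)$ by Assumption 1 and \eqref{excl} gives
\[
\mu_P[k(g-Rg)]=\E_P[k(Y^1,U)\,\one_B\,\pi\,(R_\infty g-Rg)].
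\]
Now $|R_\infty g-Rg|\le2G(1-\pi)^L$ and $\pi(1-\pi)^L\le1/L$, which proves the first bound. For the second, integrate out $(D,\X_{\cS^c})$ under $Q$. The factor $\one_{B_V}$ is part of the acceptance probability of $R'$, whose mean takes the place of $\pi$. No overlap is needed for $Q$.

\medskip\noindent\emph{(c) The test function.}
Define
\[
\phi_0=h_0\sum_{l=0}^{L-1}(1-\pi)^l,\qquad\phi_{j+1}=R(R'\phi_j),\qquad\Phi=\sum_{j=0}^{L-1}\phi_j,\qquad g=\Phi-R'\Phi,
\]
and $\phi_*(u)=\phi_L(u,v_0)$. Then $R'g=0$ and $Rg=\phi_0-\phi_L$.

On $B$ we have $\pi\ge\eta$, so $|\phi_j|\le2/\eta$ there. By considering the first proposal alone, we see that for $(u,v)\in B$ the law $R(u,v;\cdot)$ dominates the measure $\E_P[\ell_1(\Z)\one\{W\in\cdot\}]$. This measure has mass at least $\eta$ and does not depend on $v$. Hence, for $u\in B_U$, the oscillation of $\phi_j(u,\cdot)$ on $B_V$ is at most $4(1-\eta)^j/\eta$. Since $(1-\eta)^L\le1/(\eta L)$, it follows that
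\begin{equation}\label{osc}
|g|\le G,\qquad|\phi_L-\phi_*|\le\tau\qquad\text{for }(u,v)\in B.
\end{equation}

\medskip\noindent\emph{(d) The functions $g$ and $\phi_*$ are simple.}
For $j\le L$, both $\phi_j$ and $R'\phi_j$ are expectations of $\phi_0(u,\cdot)$ at the end of a chain of at most $2j+1$ resampling moves. The factor $(1-\pi)^l$ is the probability that $l$ further $P$-proposals are all rejected.

Condition on all the $O(L^2)$ proposals. At any time, the current value of $v$ or $w$ is one of $O(L^2)$ candidates: the starting value, a default value, or a block of a proposal. For each pair of a candidate and a proposal, introduce an input bit whose parameter is the corresponding acceptance probability. As a function of the observation, this parameter is zero or a member of $\cH$ with some arguments fixed, so it lies in $\cG_J$. Introduce also one bit for the value of $h$ at each candidate for $v$; it is a constant or comes from a sign product.

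A circuit of polynomial size can scan the proposals in order and keep track of the current candidate. Each proposal is examined at most once, so this reproduces the law of the chain. After integration over the proposals, $\phi_j$ and $R'\phi_j$ are linear combinations of $O(L)$ mixtures of output probabilities, with coefficients in $[-1,1]$. Hence $g$ and $\phi_*$ are simple.

\medskip\noindent\emph{(e) Conclusion.}
Let $k(y,u)$ be simple with $|k|\le1$. By \eqref{inv} and $R'g=0$, we have $|\mu_Q[kg]|\le\tau/2$. The function $d\,\one_Bkg$ is simple and bounded by $G$. Applying \eqref{close} to it, and then \eqref{inv} for $P$, we obtain
\[
|\mu_P[k(\phi_0-\phi_L)]|\le2G\varepsilon+2\tau.
\]
Also, $\mu_P[k\phi_0]=\E_P[k(Y^1,U)h_0\one_B\{1-(1-\pi)^L\}]$ is within $\delta/8+\tau$ of $\E_P[k(Y^1,U)h_0]$. Together with \eqref{osc}, this gives
\begin{equation}\label{key}
\bigl|\E_P[k(Y^1,U)h_0]-\mu_P[k\phi_*]\bigr|\le2G\varepsilon+4\tau+\delta/8.
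\end{equation}
Apply \eqref{bern} to $\phi_*$, with $\vartheta(x)$ equal to $x/\tau$ truncated to $[-1,1]$ and with accuracy $\tau\eta/4$. We get a simple function $k_*(u)$ with $|k_*|\le1$ and $k_*\phi_*\ge|\phi_*|-\tau$ on $B_U$. Thus $|\mu_P[f\phi_*]|\le\mu_P[k_*\phi_*]+\tau$. Using \eqref{key} for $k=f$ and for $k=k_*$ yields
\begin{equation}\label{last}
|\E_P[f(Y^1,U)h_0]|\le|\E_P[k_*(U)h_0]|+4G\varepsilon+9\tau+\delta/4.
\end{equation}
The left side is at least $\delta$. Under $Q$, the vectors $U$ and $V$ are independent. So \eqref{close}, applied to $k_*h$, $k_*$ and $h$, gives $|\E_P[k_*h_0]|=|\Cov_P(k_*,h)|\le6\varepsilon+3\tau$. Therefore
\[
\delta\le(6+4G)\varepsilon+12\tau+\delta/4\le22\varepsilon/\eta^2+\delta/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
Since $m=\lceil\lambda^{-C_0}\rceil$, $\rho_n\le\lambda^{1/c_0}$ and $\lambda\le1/100$, a small absolute $c_0$ ensures $Cm^{3/2}\rho_n\le\lambda/2$. By Lemma 1 with $x=\lambda/2$, the event $\|\mathbb P_n-P\|_m\le\lambda$ has the stated probability. On this event $\cA$ is accepted, with $Q=P$, which proves part 1. Every accepted $\cS$ has some $Q\in\cM(\cS)$ with $\|P-Q\|_m\le2\lambda$. Under the hypotheses of part 2, $2\lambda\le\eta^2\delta/50$ and $1/\lambda\ge2/(\eta\delta)$. Lemma 2 then forces $\cA\subseteq\cS$.
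\end{proof}

The next lemma is a version of the expansion of Hirano et al. (2003)\cite{HIR} that needs no covariate density and no smoothness of the outcome regression.

\begin{lemma}
Let the law of $(Y^0,Y^1,\X_\cA)$ be fixed, let $Y^t\perp D\mid\X_\cA$, and let Condition 3 hold. Run Step 2 on the set $\cA$. For every fixed $F=F(Y^t,\X_\cA)$ with $\E|F|^3<\infty$,
\[
\frac1n\sum_{i=1}^n\frac{\one\{D_i=t\}F_i}{\hat\pi_{ti}}=\frac1n\sum_{i=1}^n\xi_i^t(F)+o_P(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
By symmetry take $t=1$, and write $\pi_i=\pi_1(\X_{\cA,i})$ and $\hat\pi_i=\hat\pi_{1i}$. Let $\tilde O(a)$ mean $O_P(an^\epsilon)$ for every $\epsilon>0$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. The sample maxima of $\|\X_{\cA,i}\|$, $1/\pi_i$ and $1/(1-\pi_i)$ are $\tilde O(1)$. Those of $|F_i|$ and $\E[F^2\mid\X_{\cA,i}]^{1/2}$ are $O_P(n^{1/3})$.

Let $\Pi$ be the orthogonal projection of Step 2. It depends only on the $\X_{\cA,i}$, and all conditional moments below are given these vectors. Counting occupied cubes shows that $\Pi$ has rank $d_n=\tilde O(n^{\kappa q})$. Taylor's theorem gives $\|\Pi\pi-\pi\|_n=\tilde O(n^{-1})$. With $\omega=D-\pi$, the conditional mean of $\|\Pi\omega\|_n^2$ is at most $d_n/n$. So the untruncated fit $\tilde\pi=\Pi D$ satisfies $\|\tilde\pi-\pi\|_n^2=\tilde O(n^{\kappa q-1})$.

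With probability tending to one, all $\pi_i$ lie in $[2a_n,1-2a_n]$. Then $|\hat\pi_i-\pi_i|\le|\tilde\pi_i-\pi_i|$ and $|\hat\pi_i-\tilde\pi_i|\le(\tilde\pi_i-\pi_i)^2/a_n$, so
\[
\Bigl|\frac1{\hat\pi_i}-\frac1{\pi_i}+\frac{\tilde\pi_i-\pi_i}{\pi_i^2}\Bigr|\le\frac{2(\tilde\pi_i-\pi_i)^2}{a_n\pi_i^2}.
\]
Put $b_i=D_iF_i/\pi_i^2$. Since $\kappa(q+1)=1/8$,
\[
\frac1n\sum_i\frac{D_iF_i}{\hat\pi_i}=\frac1n\sum_i\frac{D_iF_i}{\pi_i}-\frac1nb^\top\Pi\omega+\tilde O(n^{1/3+1/8-1}),
\]
and the remainder is $o_P(n^{-1/2})$.

Write $b=\bar b+\zeta$ with $\bar b_i=\bar F_i/\pi_i$. The pairs $(\zeta_i,\omega_i)$ are conditionally independent and centred, and the conditional variances of the $\zeta_i$ are at most $v_n^2=\tilde O(n^{2/3})$. The diagonal part of $\zeta^\top\Pi\omega$ has conditional absolute mean at most $v_nd_n$. The off-diagonal part has conditional second moment at most $2v_n^2d_n$. Hence $\zeta^\top\Pi\omega=o_P(\sqrt n)$.

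It remains to replace $\bar b^\top\Pi\omega$ by $\bar b^\top\omega$. The difference is conditionally centred, with variance at most $n\|\bar b-\Pi\bar b\|_n^2$. Given $\epsilon>0$, choose a smooth compactly supported $F'$ with $\E|\bar F-F'|^3\le\epsilon^3$. By H\"older's inequality, $\E[(\bar F-F')^2/\pi^2]=O(\epsilon^2)$ uniformly in $n$. The values $F'_i/\pi_i$ within a cube differ by $\tilde O(n^{-\kappa})$, uniformly over cubes, and $\Pi$ reproduces vectors that are constant on cubes. Since $\epsilon$ is arbitrary, $\|\bar b-\Pi\bar b\|_n=o_P(1)$. Finally, $D_iF_i/\pi_i-\bar b_i\omega_i=\xi_i^1(F)$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
By Remark \ref{auto}, Condition 1 holds with a fixed $\delta>0$. A large bounded box gives Condition 2 with a fixed $\eta>0$. Since $\lambda\to0$ and $2p^{2s}\exp(-n\lambda^2/2)\le2/n$, Theorem 1 proves parts 1 and 2.

For part 3 we may work on the event $\hA=\cA$. Assumption 1 and \eqref{excl} imply $Y^t\perp D\mid\X_\cA$. Apply Lemma 3 to the entries of $\tilde\X\tilde\X^\top$ and of $\tilde\X(Y^t-\tilde\X^\top\theta^{t*})$, and to $Y^t$. All have finite third moments, and the corresponding $\xi^t$ have uniformly bounded moments of order $5/2$, by H\"older's inequality. So the weighted Gram matrix tends to $\Sigma$, and the normal equations give the first expansion. The second follows because $\xi^t(1)=1$. Lyapunov's theorem gives normality.
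\end{proof}

\begin{proof}[Proof of Theorem 3]
For each $\cK\subsetneq\cA$, write $U=\X_\cK$ and $V=\X_{\cA\setminus\cK}$. By minimality there are $t$ and sign products $f,h$ such that $\E[f(Y^t,U)\{h(V)-\E(h(V)\mid U)\}]\ne0$. Let $\delta>0$ be the smallest of these absolute values, and let $\tau=\delta/48$. Choose a step function $a(u)$ on a finite grid with $|a|\le1$ and $\E|a-\E(h\mid U)|\le\tau$. It is a finite linear combination of sign products and does not depend on $n$. Choose a bounded box $B$ with $P(\X_\cA\notin B)\le\delta/16$, and let $\eta$ be the lower bound for the integrals of the minorants on $B$.

Now follow the proof of Lemma 2 for $Q\in\cM_\Lambda(\cS)$, with four changes.
\begin{itemize}
\item Take the proposal laws $\nu_{t,I}$ and the acceptance probabilities $e_{t,I}$ from \eqref{dep}, with $I=\cS\setminus\cA$ for $P$ and $I=\cA\setminus\cS$ for $Q$. Thus $\pi=\int e_{t,I}\,d\nu_{t,I}$.
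\item Divide $\mu_P$ and $\mu_Q$ by $\Lambda$.
\item Put $h_0=h(v)-a(u)$, which is still bounded by $2$.
\item Let ``polynomial'' mean bounded independently of $n$.
\end{itemize}
By \eqref{dep}, the identities for $\mu_P$ and $\mu_Q$ in (b) and (e) hold unchanged. Division by $\Lambda\ge1$ only reduces the error from \eqref{close}. The simple factor $a(u)$ commutes with both kernels, so (d) holds too. Hence \eqref{last} holds for all sufficiently large $m$. Its left side is at least $\delta-\tau$, and now $|\E_P[k_*(U)h_0]|\le\tau$ by the choice of $a$. It follows that $\|P-Q\|_m\ge\eta^2\delta/32$.

Since $\lambda\to0$ and $m\to\infty$, the proofs of Theorems 1 and 2 now apply. The relation $Y^t\perp D\mid\X_\cA$ follows from \eqref{dep} with $I=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Bars denote rounding. Let $\bar P$ be the law obtained by replacing $e(x,z)$ with $e(\bar x,z)$. It is within $O(1/k)$ of $P$ in total variation. Each table has $O(k^{4s+2})$ cells. By McDiarmid's inequality and a union bound, all empirical tables are within $o_P(1/k)$ of their means in $\ell_1$. The functional $\Delta$ is $7$-Lipschitz in $\ell_1$, so $\Delta_{\mathbb P_n}=\Delta_{\bar P}+O_P(1/k)$ uniformly. Since $\Delta_{\bar P}(\cA,\cdot)=0$, the set $\cA$ is accepted with probability tending to one.

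Let $\cA\not\subseteq\cS$ and $\Delta=\Delta_{\bar P}(\cS,\cA\setminus\cS)$, and use the notation of Lemma 2. After decreasing $\delta$, right continuity allows us to take dyadic thresholds in $f$ and $h$. They are then functions of the rounded data for large $k$. Take $B$ with integer endpoints. Put
\[
a(u,v)=\E[f(Y^t,U)\mid\bar U=u,\bar V=v],\qquad b(u,w)=\E_{\bar P}[f(Y,U)\mid\bar U=u,\bar W=w,D=t].
\]
Under $\bar P$, the conditional mean of $f$ given $(\bar U,\bar V,\bar W)$ and $D=t$ is $a$. So $\E_{\bar P}[\one\{D=t\}|a-b|]\le\Delta$. By overlap and the independence of $\Z$, some $w$ has $\E[\one_B|a-b(\bar U,w)|]\le\Delta/\eta$. Therefore
\[
\delta\le|\Cov(a,h)|\le|\Cov(b(\bar U,w),h)|+2\Delta/\eta+\delta/4\le3\Delta/\eta+\delta/4.
\]
Thus $\Delta\ge\eta\delta/4$, and all such $\cS$ are rejected with probability tending to one. Part 3 follows as before. There are $O(p^{2s})$ tables, and each takes $O(n)$ operations.
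\end{proof}

\begin{proof}[Proof of Theorem 4]
\emph{Part 1.} Let $\X$ be uniform on $\{\pm1\}^p$, $e\equiv\eta$ and $Y^0=0$. For a set $\cA$ of size $s$, let $Y^1\in\{\pm1\}$ have conditional mean $\delta\prod_{j\in\cA}X_j$. The functions $f=y\prod_{j\in\cK}x_j$ and $h=\prod_{j\in\cA\setminus\cK}x_j$ verify Condition 1 and show that $\cA$ is the target set. The Kullback--Leibler divergence of one observation from the law with $\delta=0$ is at most the chi-squared divergence, which is $\eta\delta^2$. Fano's inequality gives the bound.

\medskip\noindent\emph{Part 2.} Points $a_1,\dots,a_M$ are $\gamma$-shattered by $\cH_q$ if there are levels $c_i$ such that, for every $\sigma\in\{\pm1\}^M$, some $H\in\cH_q$ has $\sigma_i(H(a_i)-c_i)\ge\gamma$ for all $i$. If the sizes of $\gamma$-shattered sets are bounded for each $\gamma>0$, then $r_n(\cH_q)\to0$ (Alon et al., 1997)\cite{Alon}. So for some $q$ and $\gamma$ there are arbitrarily large $\gamma$-shattered sets.

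By the pigeonhole principle we may pass to subsets and halve $\gamma$ so that all levels equal one number $c\in[\gamma,1-\gamma]$. Passing to subsets again, we make each coordinate either constant or injective on the set. Fix the constant coordinates, using the closure property of $\cH$. Thus, for some fixed $q\ge1$ and arbitrarily large even $M$, we may assume that all $q$ coordinates are injective. Let $m_j$ split the values of coordinate $j$ into two equal halves.

For every $\sigma$ there is a finitely supported distribution $\nu_\sigma$ on $\cH_q$ under which $\E H(a_i)=c+\gamma\sigma_i$ for all $i$. Otherwise, a separating vector $w$ would satisfy $\sum_iw_i(H(a_i)-c)<\gamma\sum_iw_i\sigma_i$ for all $2^M$ shattering functions. This fails for the one with the sign pattern of $w$.

Take $p=q+1$. Let $(X_1,\dots,X_q)$ be uniform on the points $a_i$. Independently, let $Z=X_p$ equal $0$ with probability $1/2$ and be uniform on $\{1,\dots,M\}$ otherwise. Let $Y^0=2N+\one\{X_N>m_N\}$, with $N$ independent and uniform on $\{1,\dots,q\}$. Then
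\[
\Cov\bigl(\sgn(Y^0-2j-\tfrac12),\ \sgn(X_j-m_j)\bigr)=1/q,\qquad j\le q.
\]
We complete this law in two ways, each with Assumption 1 in force.
\begin{itemize}
\item Draw $\sigma$ uniformly, and then $H_1,\dots,H_M$ independently from $\nu_\sigma$. Given these, put $e(\cdot,z)=H_z$ for $z=1,\dots,M$ and $e(\cdot,z)=c$ otherwise. Put $Y^1=\sigma_i$ at the point $a_i$. For every draw, the target set is $\{1,\dots,q\}$.
\item Put $e\equiv c$, and let $Y^1\in\{\pm1\}$ have conditional mean $(\gamma/c)\one\{Z>0\}$. Since $\Cov(Y^1,\sgn(Z-\frac12))=\gamma/(2c)$, the target set is $\{1,\dots,q+1\}$.
\end{itemize}
All these laws satisfy Assumption 2 and Conditions 1 and 2, with $\eta=\gamma/2$ and $\delta=\min(1/q,\gamma/2)$.

With probability at least $1-n^2/M$, no point $a_i$ and no nonzero value of $Z$ occurs twice in the sample. Condition on such covariate values, and average the first construction over $(\sigma,H_1,\dots,H_M)$. In both constructions the units are then independent, with
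\[
P(D=1,Y=y\mid\X)=\tfrac12\bigl(c+\gamma y\one\{Z>0\}\bigr)\quad(y=\pm1),\qquad P(D=0\mid\X)=1-c,
\]
and with the same law of $Y$ among the controls. So the two sample laws are within $n^2/M$ in total variation. Their target sets differ, and hence every selector has maximal error at least $(1-n^2/M)/2$. Let $M\to\infty$.
\end{proof}

\end{document}
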